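\documentclass[journal]{IEEEtran}
\usepackage{amsthm,amssymb,amsmath}
\usepackage[sort,compress]{cite}

\newtheorem{thm}{Theorem}
\newtheorem{defn}{Definition}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{exmp}{Example}
\newcommand{\ov}{\overline}

\title{The Supremal Relatively Coobservable Sublanguage Is Computable Exactly for Nested Architectures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the decentralized architectures for which the supremal relatively coobservable sublanguage of a regular specification can always be computed. Cai, Zhang and Wonham proved that this language exists, and proposed an iteration said to compute it with exponential complexity for every architecture. That iteration need not stop, even on a three-state plant. We identify a condition on the observable and controllable event sets, called \emph{nestedness}, under which the supremal sublanguage is regular and is computed by a new algorithm. The condition is exact: every other architecture has an instance whose supremal sublanguage is not recursive, and a prefix-closed instance for which it is not regular. For a fixed nested architecture of depth $d$, in which a supervisor that controls an event always observes some other event, the algorithm takes $d$-fold exponential time. For every $d\geq1$, some such architecture requires outputs of $d$-fold exponential size. These results also hold when controllability and $L_m({\bf G})$-closedness are imposed.
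\end{abstract}

\section{Introduction}

Cai, Zhang and Wonham \cite{CZW16} introduced \emph{relative coobservability} as a decentralized counterpart of relative observability \cite{CZW15}. The property implies coobservability, so that a controllable and $L_m({\bf G})$-closed language possessing it can be synthesized by nonblocking decentralized supervisors \cite{RW92}. Unlike coobservability, it survives unions, and a specification therefore has a supremal sublanguage with the property. This is attractive because the general synthesis problem is undecidable \cite{Tri04,Thi05}.

The main result of \cite{CZW16}, its Theorem~2, says that the supremal sublanguage is the output of an algorithm that treats the supervisors one at a time, in rotation. The algorithm is stated there to terminate, with exponential complexity, whatever the supervisors observe and control. Its output is indeed correct whenever it stops. The termination claim, however, is false, and no other algorithm can achieve what is claimed.

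In this paper we replace that result by an exact one. An \emph{architecture} specifies the events that each supervisor observes and controls. Call a controllable event \emph{rigid} if one of its supervisors observes no other event. For each remaining controllable event, take the minimal observable event sets among its supervisors. The architecture is \emph{nested} if all the sets so obtained form a chain, and its \emph{depth} $d$ is the number of these sets other than the full alphabet. We prove the following.

\begin{enumerate}
\item For a nested architecture the supremal sublanguage of a regular specification is regular, and a new algorithm computes it. The specification need not be prefix-closed. For a fixed architecture without rigid events the time is $d$-fold exponential. With $r$ rigid events it is at most $d(r+1)$-fold exponential.
\item For each $d\geq1$ there is a nested architecture of depth $d$, without rigid events, for which $d$-fold exponential size is necessary. This holds even if any nonempty relatively coobservable sublanguage is accepted as output.
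\item For every architecture that is not nested, the supremal sublanguage can fail to be recursive, and it can fail to be regular for prefix-closed data. No events or supervisors are added to obtain these instances.
\end{enumerate}
A new algorithm is needed in the first item, since the iteration of \cite{CZW16} can run forever even for two supervisors with identical observations.

The closest positive result known to us is centralized. Regularity and an exponential size bound are proved in \cite{CZW18} for one projection, with the observability condition imposed on all events and on marking. In \cite{CZW16} a supervisor is tested only on the events it controls, and this difference matters in our proofs. A different route to coobservable sublanguages, using communication among supervisors, is taken in \cite{KM15}.

We note that ordered information is a familiar source of decidability, at nonelementary cost, in multiplayer games and distributed synthesis \cite{PR79,PnR90,FS05}. Our iterated state estimates come from that tradition; see also \cite{vdM98}. Those results concern the existence of some winning strategy, whereas the object here is one particular largest nonblocking language. The boundary is also different: supervisors with incomparable observations are harmless when the events they control are rigid, or are shared with a supervisor that sees less than both. Pruning a structure of information states to secure nonblocking is used, for one supervisor, in \cite{YL16}. Our determinization step is that of \cite{AKL10}, and the size lower bound uses Stockmeyer's nested counters \cite{Sto74}.

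Finally, the idea of simulating a computation by alternating two indistinguishability relations appears in \cite{vdM98,BB15}, and recently in \cite{Yin26} for decentralized decisions with XOR fusion. Those constructions choose their own observation structures. To cover every non-nested architecture we use only event counts, with the arithmetic coding of Minsky and Conway \cite{Min67,Con72}.

Section~\ref{sec:def} defines nestedness and states the classification. Section~\ref{sec:alg} gives the algorithms, Section~\ref{sec:size} the size lower bound, and Section~\ref{sec:non} the results for non-nested architectures. Section~\ref{sec:guide} returns to the Guideway of \cite{CZW16}, and Section~\ref{sec:concl} concludes.

\section{Relative Coobservability and Nested Architectures}\label{sec:def}

An \emph{architecture} consists of a finite event set $\Sigma$, a finite set $\mathcal I$ of supervisors, and subsets $\Sigma_{o,i},\Sigma_{c,i}\subseteq\Sigma$ of events observed and controlled by $i\in\mathcal I$. Events outside $\bigcup_i\Sigma_{c,i}$ are uncontrollable and form the set $\Sigma_u$. For $A\subseteq\Sigma$, the natural projection $P_A$ erases the events outside $A$. We write $s\sim_A s'$, and call the strings \emph{lookalike}, if $P_A(s)=P_A(s')$. For a language $M$, let $\ov M$ be its prefix closure and $M/s:=\{u\mid su\in M\}$. The number of occurrences of $\sigma$ in $s$ is $|s|_\sigma$.

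An \emph{instance} consists of a plant ${\bf G}$, with marked behavior $L_m=L_m({\bf G})$ and closed behavior $L=\ov{L_m}$, an ambient language $C$, and a specification $K$, where $K\subseteq C\subseteq L_m$. All three are given by finite deterministic generators. A language $M\subseteq L_m$ is \emph{controllable} if $\ov M\Sigma_u\cap L\subseteq\ov M$, and \emph{$L_m$-closed} if $\ov M\cap L_m=M$.

\begin{defn}[\cite{CZW16}]\label{def:rc}
A language $M\subseteq C$ satisfies condition $O(\sigma,A)$ if, for all $s\sim_A s'$,
\[
s\sigma\in\ov M\ \wedge\ s'\in\ov C\ \wedge\ s'\sigma\in L\ \Rightarrow\ s'\sigma\in\ov M .
\]
It is \emph{relatively coobservable}, or \emph{$\ov C$-coobservable}, if it satisfies $O(\sigma,\Sigma_{o,i})$ for all $i\in\mathcal I$ and $\sigma\in\Sigma_{c,i}$.
\end{defn}

The condition $O(\sigma,A)$ becomes weaker as $A$ grows, and $O(\sigma,\Sigma)$ always holds. Each such condition is preserved by arbitrary unions, as are controllability and $L_m$-closedness. Hence $K$ has a supremal $\ov C$-coobservable sublanguage, denoted $S$ here and $\sup\mathcal O(K,C)$ in \cite{CZW16}. It also has a supremal sublanguage $K^\uparrow$ that is $\ov C$-coobservable, controllable and $L_m$-closed. Definition~\ref{def:rc} depends only on $\ov M$, so $S=\ov S\cap K$.

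\begin{defn}\label{def:nested}
A controllable event $\sigma$ is \emph{rigid} if $\Sigma_{o,i}\subseteq\{\sigma\}$ for some $i$ with $\sigma\in\Sigma_{c,i}$, and \emph{flexible} otherwise. The \emph{critical alphabets} of a flexible event $\sigma$ are the inclusion-minimal members of
\[
\{\Sigma_{o,i}\mid \sigma\in\Sigma_{c,i}\}.
\]
The architecture is \emph{nested} if the critical alphabets of all flexible events together form a chain under inclusion. Its \emph{depth} is then the number of these alphabets different from $\Sigma$.
\end{defn}

Nestedness can be checked in polynomial time. It holds if the sets $\Sigma_{o,i}$ form a chain, but also in other cases. For example, if every supervisor observes and controls one private event, the architecture is nested with depth $0$.

\begin{thm}\label{thm:main}
For any architecture the following are equivalent.
\begin{enumerate}
\item[(a)] The architecture is nested.
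\item[(b)] Some algorithm computes a finite generator for $S$ from every instance.
\item[(c)] $S$ is regular for every instance.
\item[(d)] $S$ is recursive for every instance.
\item[(e)] $S$ is regular for every instance in which $L_m$ and $K=C$ are prefix-closed.
\end{enumerate}
The same equivalences hold with $K^\uparrow$ in place of $S$.
\end{thm}

Clearly (b) implies (c), and (c) implies (d) and (e). Theorem~\ref{thm:alg} below shows that (a) implies (b). Theorem~\ref{thm:nonrec} and Proposition~\ref{prop:closed} show that each of (d) and (e) implies (a).

We first examine the iteration of \cite{CZW16}. Its step for supervisor $i$ replaces the current language by the supremal sublanguage satisfying $O(\sigma,\Sigma_{o,i})$ for all $\sigma\in\Sigma_{c,i}$. The steps are repeated cyclically until nothing changes.

\begin{exmp}\label{ex:one}\rm
Let $\Sigma=\{a,b,\sigma\}$, $\Sigma_{o,1}=\{a,\sigma\}$, $\Sigma_{o,2}=\{b,\sigma\}$, and $\Sigma_{c,1}=\Sigma_{c,2}=\{\sigma\}$. Let $w_j$ be the prefix of $abab\cdots$ of length $j$. The language
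\[
L_m=\{w_j,\ w_j\sigma\mid j\geq0\}
\]
has a three-state generator. Take $K=C=L_m\setminus\{\sigma\}$. Supervisor 2 confuses exactly the pairs $w_{2j},w_{2j+1}$, and supervisor 1 exactly the pairs $w_{2j+1},w_{2j+2}$. The steps therefore remove $w_1\sigma,w_2\sigma,w_3\sigma,\dots$, one at a time, and never stop. Adding the conditions of \cite{CZW15} on uncontrollable events and on marking changes nothing, since the result of each step already meets them.
\end{exmp}

\begin{exmp}\label{ex:two}\rm
Let $\Sigma=\{a,\sigma,\tau\}$. Both supervisors observe only $a$; the first controls $\sigma$ and the second $\tau$. This architecture is nested. Take
\[
L_m=\ov{a^*\{\sigma a\tau,\ \tau a\sigma\}},\qquad K=C=L_m\setminus\{\sigma a\tau\}.
\]
Once $a^j\sigma a\tau$ is absent, supervisor 2 removes $a^{j+1}\tau$ and its two extensions. Then $a^{j+1}\tau a\sigma$ is absent, so supervisor 1 removes $a^{j+2}\sigma$ and its two extensions. Again the iteration never stops.
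\end{exmp}

The termination argument in \cite{CZW16} regards each step as deleting states or transitions from one fixed generator. A step may also have to split states, and in both examples the state size grows without bound.

\section{Supremal Sublanguage and Algorithms for Nested Architectures}\label{sec:alg}

Fix a nested architecture. Let
\[
A_1\supsetneq A_2\supsetneq\cdots\supsetneq A_d
\]
be its critical alphabets other than $\Sigma$, and write $\sim_k$ for $\sim_{A_k}$. Thus $s\sim_k s'$ implies $s\sim_l s'$ for $l\geq k$. Each flexible event has exactly one critical alphabet, because distinct minimal sets are incomparable.

Let ${\bf D}=(X,\Sigma,\xi,x_0)$ be a complete deterministic automaton with $n\geq2$ states such that $\xi(s):=\xi(x_0,s)$ determines whether $s$ belongs to each of $L$, $L_m$, $\ov C$ and $K$. The product of the three completed input generators will do. Denote the corresponding state subsets by $X_L$, $X_m$, $X_C$ and $X_K$. Put $\exp_0(y):=y$ and $\exp_{k+1}(y):=2^{\exp_k(y)}$. Constants in $O(\cdot)$ may depend on the architecture.

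We treat $S$ and $K^\uparrow$ together; the words ``with control'' mark what is added for $K^\uparrow$. Rigid events are set aside at first. Call $M\subseteq K$ \emph{admissible} if it satisfies $O(\sigma,A)$ for each flexible $\sigma$ and its critical alphabet $A$, and, with control, is controllable and $L_m$-closed. An admissible language meets every requirement of Definition~\ref{def:rc} that concerns a flexible event. Let $T$ be the supremal admissible language. As for $S$, we have $T=\ov T\cap K$.

\subsection{Regularity}

A string that has left $\ov T$ may remain in $\ov C$ and constrain later decisions, as in Example~\ref{ex:two}. Our state estimates therefore record membership in the unknown language $\ov T$ itself. Let $\theta_0(s)$ consist of $\xi(s)$ and the truth value of $s\in\ov T$. For $1\leq k\leq d$ define
\begin{align*}
E_k(s)&:=\{\theta_{k-1}(s')\mid s'\in\Sigma^*,\ s'\sim_k s\},\\
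\theta_k(s)&:=(\theta_{k-1}(s),E_k(s)).
\end{align*}
Then $\theta_k$ takes at most $m_k$ values, where $m_0:=2n$ and $m_k:=m_{k-1}2^{m_{k-1}}$. Since $4m_k\leq2^{4m_{k-1}}$, we have $m_k\leq\exp_k(8n)$.

\begin{lem}\label{lem:match}
If $\theta_d(s)=\theta_d(t)$ and $t'\sim_k t$, then there is $s'\sim_k s$ with $\theta_d(s')=\theta_d(t')$.
\end{lem}

\emph{Proof.} Since $\theta_{k-1}(t')\in E_k(t)=E_k(s)$, some $s'\sim_k s$ has $\theta_{k-1}(s')=\theta_{k-1}(t')$. For $l\geq k$ we have $s'\sim_l s$ and $t'\sim_l t$. Hence $E_l(s')=E_l(s)=E_l(t)=E_l(t')$. \hfill$\square$

\begin{prop}\label{prop:reg}
If $\theta_d(s)=\theta_d(t)$, then $T/s=T/t$. Hence $T$ has a generator with at most $m_d$ states.
\end{prop}

\emph{Proof.} Define
\[
T':=\{tu\mid(\exists s)\ \theta_d(s)=\theta_d(t),\ su\in T\}.
\]
Then $T\subseteq T'\subseteq K$. It suffices to show that $T'$ is admissible, for then $T'=T$. If $\theta_d(s)=\theta_d(t)$ and $s\in\ov T$, then $t\in\ov T$. It follows that
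\begin{equation}\label{eq:closure}
\ov{T'}=\{tu\mid(\exists s)\ \theta_d(s)=\theta_d(t),\ su\in\ov T\}.
\end{equation}

Let $\sigma$ have critical alphabet $A_k$. Suppose $w\sigma\in\ov{T'}$, $w'\sim_k w$, $w'\in\ov C$ and $w'\sigma\in L$. Write $w\sigma=tu$ with a witness $s$ as in (\ref{eq:closure}). If $u$ is empty, then $w\sigma\in\ov T$, and so $w'\sigma\in\ov T\subseteq\ov{T'}$.

Otherwise $u=u_1\sigma$. Split $w'=t'u'$ with $t'\sim_k t$ and $u'\sim_k u_1$, and choose $s'$ by Lemma~\ref{lem:match}. Then $s'u'\sim_k su_1$ and $\xi(s'u')=\xi(w')$. Thus $s'u'\in\ov C$ and $s'u'\sigma\in L$. Since $su_1\sigma\in\ov T$, admissibility of $T$ gives $s'u'\sigma\in\ov T$. By (\ref{eq:closure}), $w'\sigma\in\ov{T'}$.

With control, take $tu$ and $s$ as in (\ref{eq:closure}), so that $\xi(tu)=\xi(su)$. If $\sigma\in\Sigma_u$ and $tu\sigma\in L$, then $su\sigma\in\ov T$, whence $tu\sigma\in\ov{T'}$. If $tu\in L_m$, then $su\in\ov T\cap L_m=T$, whence $tu\in T'$. \hfill$\square$

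\subsection{Computation for Flexible Events}

Proposition~\ref{prop:reg} does not construct a generator, and a search through all generators with $m_d$ states would cost one more exponential. We search instead through smaller objects, each describing the strings with one observation under $P_{A_d}$. If $d=0$, then $T$ is $K$ or, with control, is computed in polynomial time as in \cite{WR87}. So assume $d\geq1$, and put $A:=A_d$ and $m:=m_{d-1}$.

A \emph{frame} consists of a set $Y=\{1,\dots,p\}$ with $p\leq m$, a labeling $\lambda:Y\to X$, a subset of \emph{live} elements, and relations $R_1,\dots,R_d\subseteq Y\times Y$. A live element with label in $X_K$ is \emph{final}. With control, every live element with label in $X_m$ is required to be final.

A \emph{$\sigma$-move} from one frame to another (written with primes) is a map $f:Y\to Y'$ such that, for all $y,z\in Y$ and all $k$:
\begin{enumerate}
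\item[(M1)] $\lambda'(f(y))=\xi(\lambda(y),\sigma)$, and $y$ is live if $f(y)$ is live.
\item[(M2)] If $\sigma\in A_k$ and $(y,z)\in R_k$, then $(f(y),f(z))\in R'_k$.
\item[(M3)] Suppose $\sigma$ has critical alphabet $A_k$, $(y,z)\in R_k$, $\lambda(z)\in X_C$ and $\xi(\lambda(z),\sigma)\in X_L$. If $f(y)$ is live, so is $f(z)$.
\item[(M4)] With control: if $\sigma\in\Sigma_u$, $y$ is live and $\xi(\lambda(y),\sigma)\in X_L$, then $f(y)$ is live.
\end{enumerate}
A \emph{cell} is a frame together with, for each $\sigma\notin A$, a $\sigma$-move $f_\sigma$ from the frame to itself that also satisfies:
\begin{enumerate}
\item[(M5)] If $\sigma\notin A_k$ and $(y,z)\in R_k$, then both $(f_\sigma(y),z)$ and $(y,f_\sigma(z))$ belong to $R_k$.
\end{enumerate}
There are $2^{O(m^2)}$ cells, and at most $m^m$ maps between two of them.

A set $\mathcal U$ of cells defines a nondeterministic generator ${\bf N}(\mathcal U)$. Its states are the pairs $(U,y)$ with $U\in\mathcal U$ and $y$ an element of $U$. For $\sigma\notin A$, the $\sigma$-successor of $(U,y)$ is $(U,f_\sigma(y))$. For $\sigma\in A$, its $\sigma$-successors are all $(U',f(y))$ such that $U'\in\mathcal U$ and $f$ is a $\sigma$-move from $U$ to $U'$. A state $(U,y)$ is initial if $\lambda(y)=x_0$ and $(y,y)\in R_k$ for all $k$. It is marked if $y$ is final.

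\smallskip
\emph{Algorithm A:} Input ${\bf D}$.

\noindent 1. Let $\mathcal U$ be the set of all cells.

\noindent 2. Delete a cell $U$ if, for some $\sigma\in A$, it has no $\sigma$-move to a cell of $\mathcal U$. Also delete $U$ if some $(U,y)$ with $y$ live cannot reach a marked state of ${\bf N}(\mathcal U)$. Repeat until no deletion is possible, and put ${\bf N}:={\bf N}(\mathcal U)$.

\noindent 3. By deleting violating pairs, compute the largest relation $\preceq$ on the states of ${\bf N}$ such that $p\preceq q$ implies the following: $q$ is marked if $p$ is; and for each $\sigma$, some $\sigma$-successor $q'$ of $q$ satisfies $p'\preceq q'$ for all $\sigma$-successors $p'$ of $p$.

\noindent 4. Keep one initial state $q_0$ with $p\preceq q_0$ for all initial $p$. For each $q$ with $q\preceq q$ and each $\sigma$, keep one successor $q'$ as in Step~3 with $p=q$. Output the resulting deterministic generator, trimmed and minimized.

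\begin{prop}\label{prop:algA}
Algorithm A outputs a generator for $T$ in time $2^{O(m^2)}$.
\end{prop}

\emph{Proof.} Every step is polynomial in the number of cells and moves, which gives the time bound. Let $M$ be the language marked by ${\bf N}$.

First we show that $M$ is admissible. By (M1), a run on $s$ from an initial state ends at an element labeled $\xi(s)$, so $M\subseteq K$. By (M1) and Step~2, $s\in\ov M$ if and only if some such run ends at a live element.

Let $\sigma$ have critical alphabet $A_k$. Take a run on $s\sigma$ ending at a live element, and let $s'\sim_k s$, $s'\in\ov C$ and $s'\sigma\in L$. Since $P_A(s\sigma)=P_A(s'\sigma)$, we may run $s'\sigma$ from the same initial state, using the same sequence of cells and moves for the events of $A$. Read $s$ and $s'$ in parallel, jointly on events of $A_k$ and separately on other events. The two runs stay in a common cell, and by (M2) and (M5) their elements stay related by $R_k$. Both runs then apply the same move for $\sigma$. By (M3), $s'\sigma\in\ov M$.

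With control, controllability follows from (M4), because every state has a successor for every event. The requirement on frames gives $L_m$-closedness. Thus $M\subseteq T$.

Next we show that $M=T$. Put $\omega(s):=(\xi(s),T/s)$, and for $t\in A^*$ let
\[
Y_t:=\{\omega(s)\mid P_A(s)=t\}.
\]
On these strings $E_d$ is constant, so $\theta_{d-1}(s)$ determines $\theta_d(s)$. By Proposition~\ref{prop:reg}, $|Y_t|\leq m$. Number the elements of $Y_t$ arbitrarily. Label $\omega(s)$ by $\xi(s)$, declare it live if $T/s\neq\emptyset$, and let
\[
R_k:=\{(\omega(s),\omega(s'))\mid s\sim_k s',\ P_A(s)=t\}.
\]
The maps $\omega(s)\mapsto\omega(s\sigma)$ are well defined. They satisfy (M1), (M2) and (M5) by construction, and (M3) and (M4) because $T$ is admissible. Moreover $\omega(s)$ is final exactly when $s\in\ov T\cap K=T$. We obtain cells $U_t$, with a $\sigma$-move from $U_t$ to $U_{t\sigma}$ for each $\sigma\in A$.

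While all the $U_t$ are present, neither rule of Step~2 applies to any of them. So all survive. Put $\rho(s):=(U_{P_A(s)},\omega(s))$. Then $\rho(\epsilon)$ is initial, $\rho(s\sigma)$ is a $\sigma$-successor of $\rho(s)$, and $\rho(s)$ is marked exactly when $s\in T$. Hence $M=T$.

It remains to justify Step~4. Let $M_q$ be the language marked from state $q$. Induction on string length shows that $p\preceq q$ implies $M_p\subseteq M_q$. The relation
\[
\{(p,\rho(s))\mid p\text{ is reached on $s$ from an initial state}\}
\]
has both properties in Step~3, so it is contained in $\preceq$. Therefore a state $q_0$ as in Step~4 exists, and any such state has $q_0\preceq q_0$ and $M_{q_0}=T$. If $q\preceq q$, the chosen successor $q'$ dominates all $\sigma$-successors of $q$, itself included. Thus $q'\preceq q'$ and $M_{q'}=M_q/\sigma$. The output consequently marks $T$. \hfill$\square$

\subsection{Rigid Events}

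A supervisor that sees at most the event it controls can do no more than bound the number of its occurrences. The next algorithm finds these bounds.

\smallskip
\emph{Algorithm B:} Input an instance.

\noindent 1. Set $h_\sigma:=\infty$ for each rigid event $\sigma$.

\noindent 2. Compute the supremal admissible sublanguage $T_h$ of
\[
K_h:=\{w\in K\mid |w|_\sigma\leq h_\sigma\text{ for all rigid }\sigma\},
\]
keeping $C$ as the ambient language.

\noindent 3. If $T_h$ is $\ov C$-coobservable, output it. Otherwise find $\sigma,s,s'$ violating Definition~\ref{def:rc}, with $s\sigma\in\ov{T_h}$ and $s'\sigma\notin\ov{T_h}$. The event $\sigma$ is necessarily rigid. Set $h_\sigma:=|s|_\sigma$ and return to Step~2.
\smallskip

Step~3 is a reachability search, for each supervisor, in two copies of the product of ${\bf D}$ with a completed generator for $T_h$, synchronized on the observed events. It takes polynomial time in the size of this product and returns strings of polynomial length.

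\begin{thm}\label{thm:alg}
For a nested architecture of depth $d$ with $r$ rigid events, Algorithm B terminates and outputs a generator for $S$, or with control for $K^\uparrow$. Its running time is at most $\exp_{d(r+1)}(n^{O(1)})$. If $r=0$, the output has at most $\exp_d(8n)$ states.
\end{thm}

\emph{Proof.} Let $Z$ be $S$ or $K^\uparrow$, as appropriate. We claim that $Z\subseteq K_h$ throughout, and hence $Z\subseteq T_h$. This holds initially.

Consider an update in Step~3, and suppose some string of $Z$ has more than $|s|_\sigma$ occurrences of $\sigma$. Then $t\sigma\in\ov Z$ for some $t$ with $|t|_\sigma=|s|_\sigma$. Some supervisor of $\sigma$ observes at most $\sigma$, and it confuses $t$ with $s$. Since $s\in\ov C$ and $s\sigma\in L$, we get $s\sigma\in\ov Z$. Applying Definition~\ref{def:rc} to $Z$ and the pair $s,s'$ gives $s'\sigma\in\ov Z\subseteq\ov{T_h}$, a contradiction. This proves the claim.

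Each update strictly lowers $h_\sigma$, because $s\sigma\in\ov{K_h}$ before the update. So the algorithm stops. Its output contains $Z$ and has the properties defining $Z$, and therefore equals $Z$.

For the time bound, Step~2 uses ${\bf D}$ with one counter of $h_\sigma+2$ states for each finite $h_\sigma$. Let $n_j$ bound the size of this automaton while at most $j$ of the $h_\sigma$ are finite, with $n_0=n$. The first finite value of the next bound is polynomial in $\exp_d(8n_j)$, and bounds never increase. We may thus take $n_{j+1}\leq\exp_d(n_j^{O(1)})$, which gives $n_r\leq\exp_{dr}(n^{O(1)})$. There are at most $rn_r+1$ passes, each costing $\exp_d(n_r^{O(1)})$. If $r=0$, the output is $T$ and Proposition~\ref{prop:reg} applies. \hfill$\square$

\section{State Size of the Supremal Sublanguage}\label{sec:size}

We now show that, for $r=0$, the number of exponentials in Theorem~\ref{thm:alg} cannot be lowered in general.

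\begin{thm}\label{thm:lower}
For every $d\geq1$ there is a nested architecture of depth $d$, without rigid events, with the following property. For each $n\geq2$ there is an instance, given by generators with $n^{O(1)}$ states, such that $S=K^\uparrow$ is nonempty and all its strings have length at least $\exp_d(n)$.

Consequently any generator, deterministic or not, that marks a nonempty $\ov C$-coobservable sublanguage of $K$ has at least $\exp_d(n)$ states.
\end{thm}

Let $\Gamma$ consist of a tally $\bullet$, the bits $0,1$, and brackets $[_j$ and $]_j$ for $0\leq j\leq d+1$. Add \emph{pointers} $\mu_1,\dots,\mu_d$ to obtain $\Delta$, and let $\Sigma:=\Delta\cup\{\sigma_1,\dots,\sigma_d\}$. Supervisor $k$, for $1\leq k\leq d$, controls $\sigma_k$ and observes
\[
A_k:=\Sigma\setminus\{\mu_1,\dots,\mu_k\}.
\]
One further supervisor observes and controls everything. This architecture is nested, has depth $d$, and has no rigid event. Take
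\[
L_m=C=\Delta^*\sigma_d\,\Delta^*\sigma_{d-1}\cdots\Delta^*\sigma_1 .
\]
All events are controllable and no string of $L_m$ is a proper prefix of another. Hence $S=K^\uparrow$ for every $K$.

Given $K$, two players build a string in rounds $k=d,\dots,1$. In round $k$, Prover appends a string of $\Delta^*\sigma_k$. Refuter then replaces the whole part before $\sigma_k$ by any $\sim_k$-lookalike; that is, he rearranges the pointers $\mu_1,\dots,\mu_k$. Prover wins if the final string is in $K$. Call $z\sigma_k\in L$ \emph{winning} if she can force a win from the moment she has completed it. This depends only on the $\sim_k$-class of $z$.

\begin{lem}\label{lem:game}
A string $z\sigma_d$ with $z\in\Delta^*$ belongs to $\ov S$ if and only if it is winning.
\end{lem}

\emph{Proof.} If $z\sigma_k\in\ov S$, then $z'\sigma_k\in\ov S$ for every $z'\sim_k z$. For $k=1$ this string is in $K$. For $k>1$ it has an extension in $\ov S$ ending with $\sigma_{k-1}$. By induction on $k$, $z\sigma_k$ is winning.

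Conversely, let $M$ consist of the strings of $L_m$ whose prefixes ending with $\sigma_d,\dots,\sigma_1$ are all winning. Refuter may leave the string unchanged. Hence $M\subseteq K$, and a winning $z\sigma_k$ with $k>1$ has a winning extension ending with $\sigma_{k-1}$. So $z\sigma_k\in\ov M$ exactly when all its prefixes ending with some $\sigma_j$, $j\geq k$, are winning. This property depends only on the $\sim_k$-class of $z$. Thus $M$ is $\ov C$-coobservable and $M\subseteq S$. \hfill$\square$

\smallskip
\emph{Proof of Theorem~\ref{thm:lower}.} Put $N_j:=\exp_j(n)$.

\emph{Blocks.} A $0$-block is $[_0\,\bullet^v\,]_0$ with $0\leq v<n$. It is \emph{correct} and has \emph{value} $v$. For $j\geq1$, a $j$-block has the form
\[
[_j\ g_0\beta_0\,g_1\beta_1\cdots g_p\beta_p\ ]_j ,
\]
where the \emph{addresses} $g_i$ are $(j-1)$-blocks and the $\beta_i$ are its \emph{bits}. It is correct if its addresses are the correct blocks of values $0,1,\dots,N_{j-1}-1$, in this order. Its value is then $\sum_i\beta_i2^i<N_j$.

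We add two restrictions to the definition of a block. Every $1$-block must be correct. For $j\geq2$, all bits of $g_0$ must be $0$, and $g_p$ must be the only address all of whose bits are $1$. Correct blocks satisfy these restrictions. For each $j\leq d+1$, the $j$-blocks are recognized by a deterministic automaton with $O(n^2)$ states.

\emph{Rules.} Prover's \emph{text} in a round is the string of $\Gamma$-events she appends. Refuter's \emph{selection} in round $k$ is given by the pointers $\mu_k$ that precede $\sigma_k$. Each selects the block opened by the next $\Gamma$-event. Later rounds cannot alter this selection. Pointers $\mu_k$ after $\sigma_k$ are ignored.

The play maintains a \emph{claim}, of one of two kinds. The claim $\mathrm{Cor}(g)$ says that the $j$-block $g$ is correct, and has cost $\max(j-1,0)$. The claim $\mathrm{Dif}(g,g')$, where $g$ precedes $g'$, says that these two $j$-blocks have different values, and has cost $j$.

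Prover's first text must be a $(d+1)$-block $e$. This starts the claim $\mathrm{Cor}(e)$, which Refuter answers in the same round. Against a claim $\mathrm{Cor}(e)$ of positive cost, Refuter must do one of the following.
\begin{enumerate}
\item[(i)] Select an address $g$ of $e$. The claim becomes $\mathrm{Cor}(g)$.
\item[(ii)] Select an address $h$ of $g$ and an address $h'$ of $g'$, where $g,g'$ are consecutive addresses of $e$. The bit after $h'$ must differ from the \emph{incremented bit} of $h$. The latter is the bit after $h$, flipped if all earlier bits of $g$ are $1$. The claim becomes $\mathrm{Dif}(h,h')$.
\end{enumerate}
If a round begins with a claim $\mathrm{Dif}(g,g')$ on $j$-blocks, $j\geq1$, Prover's text must be a $(j-1)$-block $f$ followed by a bit $\beta$. Refuter must then do one of the following.
\begin{enumerate}
\item[(iii)] Select $f$. The claim becomes $\mathrm{Cor}(f)$.
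\item[(iv)] Select an address $h$ of $g$ followed by $1-\beta$, or an address $h$ of $g'$ followed by $\beta$. The claim becomes $\mathrm{Dif}(h,f)$.
\end{enumerate}
Other texts are ignored. The first player to break a rule loses. Once the cost is $0$, the play is decided: Prover wins a $\mathrm{Cor}$ claim, and wins a $\mathrm{Dif}$ claim exactly when the two $0$-blocks differ. The initial cost is $d$ and each selection lowers it, so $d$ rounds suffice. Let $K$ be the set of strings of $L_m$ that Prover wins under these rules.

Membership in $K$ is a Boolean combination of tests whose number depends only on $d$. Testing the format of a text takes $O(n^2)$ states. Comparing two selected $0$-blocks takes $O(n)$ states. For well-formed texts, testing that a selection has form (i), (ii), (iii) or (iv) relative to the preceding one involves only delimiters, pointers and bits, and takes $O(1)$ states. Hence $K$ has a generator with $n^{O(1)}$ states.

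\emph{Analysis.} Call $\mathrm{Dif}(g,g')$ true if both blocks are correct and their values differ, and false if both are correct and their values agree.

Prover can keep a true claim true. If $e$ is correct, so are its addresses. In (ii), addresses $h,h'$ of equal value occupy the same position, where the bit of $g'$ is the incremented bit. So a legal selection has different values. If $\mathrm{Dif}(g,g')$ is true, Prover picks a position $v$ at which their bits differ. She writes the correct block $f$ of value $v$, and the bit $\beta$ of $g$ at that position. Both (iii) and (iv) then produce true claims.

Refuter can keep a false claim false. Suppose $e$ is an incorrect $j$-block, so that $j\geq2$. If one of its addresses is incorrect, he selects it. Otherwise the address values start at $0$ and reach $N_{j-1}-1$ exactly at the last address. Some consecutive $g,g'$ therefore have values $v<N_{j-1}-1$ and $v'\neq v+1$. He uses (ii) at a position where the binary digits of $v'$ and $v+1$ differ.

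Suppose instead that $\mathrm{Dif}(g,g')$ is false. If $f$ is incorrect, he selects it. Otherwise $g$ and $g'$ have the same bit at the position given by the value of $f$. This bit is $1-\beta$ or $\beta$, so (iv) allows him to select that position in one of them.

Claims of cost $0$ are judged correctly. Thus $z\sigma_d$ is winning exactly when the $\Gamma$-events of $z$ spell a correct $(d+1)$-block. Such a block exists and has $N_d$ addresses. Lemma~\ref{lem:game} gives the first assertion. The second follows because a generator with nonempty marked language marks a string shorter than its number of states. \hfill$\square$

\section{Non-Nested Architectures}\label{sec:non}

We use the following fact \cite{Min67}. There is a deterministic counter machine whose set of halting inputs is not recursive. Its instructions are numbered $1,\dots,q$. Instruction $q$ halts, and is reached only with all counters zero. Each other instruction either increments a counter and jumps, or branches on whether a counter is zero, decrementing it if it is not.

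Assign a different prime $p_i$ to each counter. Code instruction $\ell$ with counter values $c_i$ by $qN+\ell$, where $N=\prod_i p_i^{c_i}$. One step multiplies $N$ by a prime, or tests its divisibility by a prime and divides if possible. Applying this rule for all $N\geq1$ and $1\leq\ell<q$ defines a partial function $\varphi$ on the positive integers. Its graph is a finite union of sets
\begin{equation}\label{eq:lin}
\{(\alpha+\beta j,\ \gamma+\delta j)\mid j\geq0\},\qquad \alpha,\gamma\geq1 .
\end{equation}
The halting configuration has code $h:=2q$, and $\varphi(h)$ is undefined. The set
\[
H:=\{\nu\geq1\mid\varphi^j(\nu)=h\text{ for some }j\geq0\}
\]
is not recursive.

Let $u,v$ be nonempty strings over disjoint sets of events, to be chosen below. Let $W$ be the regular language consisting of $w_0:=u^h$, of $(uv)^+$, and of $u^\alpha v^\gamma(u^\beta v^\delta)^*$ for each set (\ref{eq:lin}). For $w\in W$, let $x(w)$ and $y(w)$ count its factors $u$ and $v$. Note that $w_0$ is the only word of $W$ with $y=0$. Two words of $W$ are \emph{adjacent} if they have the same $x$ or the same $y$. Put
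\[
W_g:=\{w\in W\mid x(w)\notin H\}.
\]
Since $(uv)^\nu\in W_g$ exactly when $\nu\notin H$, this language is not recursive.

\begin{lem}\label{lem:graph}
$W_g$ is the largest subset of $W$ that omits $w_0$ and is closed under adjacency.
\end{lem}

\emph{Proof.} For $w\neq w_0$, the number $y(w)$ is $x(w)$ or $\varphi(x(w))$. As $\varphi(h)$ is undefined, $x(w)\in H$ if and only if $y(w)\in H$. So $W_g$ is closed under adjacency, and it omits $w_0$.

Now suppose a set closed under adjacency contains a word with $x=\nu$, and $\varphi(\nu)$ is defined. Then it contains a word with counts $(\nu,\varphi(\nu))$, and hence contains $(uv)^{\varphi(\nu)}$. If $\nu\in H$, repetition leads to a word with $x=h$, and thus to $w_0$. \hfill$\square$

\begin{thm}\label{thm:nonrec}
Every architecture that is not nested has an instance, with $K=C$, for which $S=K^\uparrow$ is not recursive.
\end{thm}

\emph{Proof.} Let $A$ and $B$ be incomparable critical alphabets of flexible events $\sigma$ and $\tau$, where possibly $\sigma=\tau$. In any fixed order of the events, put
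\[
u:=\prod_{c\in A\setminus B}cc,\qquad v:=\prod_{c\in\Sigma\setminus A}cc .
\]
Let $z$ list each event other than $\sigma$ once, beginning with $\tau$ if $\tau\neq\sigma$. Let $e:=\sigma$ if $\sigma=\tau$, and $e:=\sigma\tau$ otherwise. Define
\[
L_m:=\ov{Wz}\cup Wze,\qquad K=C:=L_m\setminus\{w_0ze\}.
\]
We shall prove that both $S$ and $K^\uparrow$ equal the nonrecursive language
\[
M:=\ov{Wz}\cup W_gze .
\]

Call the strings of $\ov{Wz}$ \emph{early}, and the strings $wz\sigma$ and $wze$, with $w\in W$, \emph{late}. Let $c\in\{\sigma,\tau\}$. If $sc$ is early, every event other than $c$ occurs an even number of times in $s$. If $sc$ is late, every such event occurs an odd number of times in $s$. So no string is both early and late, and the only marked extension of $wz\sigma$ is $wze$. Also, since $c$ is flexible, each of its supervisors observes an event other than $c$ and distinguishes the two cases.

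First, $M$ is $\ov C$-coobservable. In a violation, the string $s'c\in L\setminus\ov M$ must be late, with $c\in\{\sigma,\tau\}$, and must arise from some $w'\notin W_g$. The string $sc\in\ov M$ is then late as well, and arises from some $w\in W_g$. The supervisor concerned observes an event outside $A\cap B$, since $A\cap B$ is a proper subset of both minimal sets $A$ and $B$. That event occurs in exactly one of $u,v$. Counting it shows that $w$ and $w'$ are adjacent, contrary to Lemma~\ref{lem:graph}.

Every string of $L\setminus\ov M$ ends with a controllable event, and $\ov M\cap L_m=M$. Hence $M\subseteq K^\uparrow\subseteq S$.

Conversely, let $V:=\{w\in W\mid wze\in S\}$, which omits $w_0$. Take $w\in V$ and $w'\in W$. If $x(w)=x(w')$, then $wz\sim_A w'z$ because $P_A(v)=\epsilon$. Condition $O(\sigma,A)$ gives $w'z\sigma\in\ov S$, so $w'\in V$. If $y(w)=y(w')$, then $w'\neq w_0$, so $w'ze\in C$. Also $w\sim_B w'$ because $P_B(u)=\epsilon$. Condition $O(\tau,B)$, applied to the last event of $e$, gives $w'\in V$. By Lemma~\ref{lem:graph}, $V\subseteq W_g$. Thus $S\subseteq M$. \hfill$\square$

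Recall that $M$ is \emph{conormal} \cite{RW92} if every string of $L$ that some supervisor confuses with a string of $\ov M$ belongs to $\ov M$. Conormality implies relative coobservability \cite[Proposition~3]{CZW16}.

\begin{cor}
For the two-supervisor architecture of Example~\ref{ex:one}, it is undecidable whether $K^\uparrow$ is nonempty. For the same architecture, the supremal conormal sublanguage of a regular specification need not be recursive.
\end{cor}

\emph{Proof.} In the preceding construction, $u=aa$, $v=bb$, $z=ab$ and $e=\sigma$. Both supervisors observe $\sigma$, and $M$ contains all strings of $L$ without $\sigma$. So $M$ is conormal. As $M=S$, it is the supremal conormal sublanguage.

Given $\nu\geq1$, remove $t:=(uv)^\nu z$ from $L_m$ and from $K=C$. This leaves $L$ and $\ov C$ unchanged, and the only marked extension of $t$ is now $t\sigma$. If $\nu\notin H$, then $M\setminus\{t\}$ has the same closure as $M$, so $K^\uparrow\neq\emptyset$. Conversely, if $K^\uparrow\neq\emptyset$, controllability forces $t\in\ov{K^\uparrow}$. Hence $t\sigma\in K^\uparrow\subseteq M$ and $\nu\notin H$. \hfill$\square$

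When $\sigma\neq\tau$, Theorem~\ref{thm:nonrec} relies on the string $wz\sigma$ being unmarked. Regularity fails without this device too.

\begin{prop}\label{prop:closed}
Every architecture that is not nested has an instance, with $L_m$ and $K=C$ prefix-closed, for which $S=K^\uparrow$ is not regular.
\end{prop}

\emph{Proof.} If some flexible event has two critical alphabets, use Theorem~\ref{thm:nonrec} with $\sigma=\tau$; that instance is prefix-closed. Otherwise, with $A,B,\sigma,\tau$ as before, we have $\sigma\neq\tau$. Every supervisor of $\sigma$ observes all of $A$, and every supervisor of $\tau$ observes all of $B$.

In each case below we exhibit a $\ov C$-coobservable language $M\subseteq K$ such that all strings of $L\setminus M$ end with $\sigma$ or $\tau$. Since $S=\ov S\cap K$ is prefix-closed and contains $M$, it is then controllable and $L_m$-closed. So $S=K^\uparrow$.

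\emph{Case 1: there is $c\in A\cap B$.} Choose events $u\in A\setminus B$ and $v\in B\setminus A$. Put
\begin{align*}
L_m&:=\ov{Wc(\sigma\tau)^*},\qquad K:=L_m\setminus w_0c\sigma\Sigma^*,\\
M&:=\ov{Wc}\cup\ov{W_gc(\sigma\tau)^*}.
\end{align*}
The supervisors of $\sigma$ and $\tau$ see whether $c$ has occurred. From the events before the first $c$ they obtain $x(w)$ and $y(w)$, respectively. By Lemma~\ref{lem:graph}, $M$ is $\ov C$-coobservable.

Let $V:=\{w\in W\mid wc(\sigma\tau)^*\subseteq S\}$. It contains $W_g$ and omits $w_0$. Let $w'$ be adjacent to $w\in V$. If $w'=w_0$, then $x(w)=x(w_0)$, and $O(\sigma,A)$ gives $w_0c\sigma\in S$, which is impossible. So $w'c(\sigma\tau)^*\subseteq C$. Applying $O(\sigma,A)$ to every $\sigma$ after $c$, or $O(\tau,B)$ to every $\tau$ after $c$, gives $w'\in V$. Hence $V=W_g$. If $S$ were regular, $V$ would be regular, a contradiction.

\emph{Case 2: $A\cap B=\emptyset$.} Let $a:=\tau$ if $\tau\in A$, and otherwise choose $a\in A\setminus\{\sigma\}$. Let $b:=\sigma$ if $\sigma\in B$, and otherwise choose $b\in B\setminus\{\tau\}$. These choices exist by flexibility. Put $u:=aa$ and $v:=bb$. Let $z_1:=a$ if $b=\sigma$, and $z_1:=ab$ otherwise. Let $z_2:=b$ if $a=\tau$, and $z_2:=ba$ otherwise. Then
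\[
P_A(z_1)=P_A(z_2\tau)=a,\qquad P_B(z_2)=P_B(z_1\sigma)=b.
\]
With $F:=\{z_1\sigma\tau,\ z_2\tau\sigma\}$, define
\begin{align*}
L_m&:=\ov{WF},\qquad K:=L_m\setminus\{w_0z_1\sigma,\ w_0z_1\sigma\tau\},\\
M&:=\ov{W\{z_1,z_2\}}\cup\ov{W_gF}.
\end{align*}
The two strings of $F$ begin with $ab$ and $ba$, so the factorization in $WF$ is unique.

If $s\sigma\in\ov{W\{z_1,z_2\}}$, then $|s|_a$ is even. Every other string $s\sigma\in L$ arises from some $w\in W$ and has $P_A(s)=a^{2x(w)+1}$. The symmetric statements hold for $\tau$, $b$, $B$ and $y$. By Lemma~\ref{lem:graph}, $M$ is $\ov C$-coobservable.

Let $V:=\{w\in W\mid wz_1\sigma\tau\in S\}$, which contains $W_g$ and omits $w_0$. Take $w\in V$ and $w'\in W$. If $y(w')=y(w)$, then $w'\neq w_0$ and $O(\tau,B)$ gives $w'\in V$. If $x(w')=x(w)$, then $O(\sigma,A)$ gives both $w'z_1\sigma\in S$ and $w'z_2\tau\sigma\in S$. Thus $w'z_2\tau\in S$. Since $w'z_2\sim_B w'z_1\sigma$, condition $O(\tau,B)$ gives $w'\in V$. Hence $V=W_g$, and $S$ is not regular. \hfill$\square$

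This completes the proof of Theorem~\ref{thm:main}.

\section{Guideway}\label{sec:guide}

In the Guideway example of \cite{CZW16}, supervisor 1 observes everything except event 13 and controls $\{11,13,23,15\}$. Supervisor 2 observes everything except event 23 and controls $\{21,13,23,25\}$. The shared events have the incomparable critical alphabets $\Sigma\setminus\{13\}$ and $\Sigma\setminus\{23\}$, so the architecture is not nested. This does not contradict the computation reported there, which concerns one instance. It does mean that no algorithm handles all plants with these sensors and actuators.

Two small changes restore computability. If event 13 is also hidden from supervisor 2, the critical alphabets become $\Sigma\setminus\{13\}$ and $\Sigma\setminus\{13,23\}$. The architecture is then nested with depth 2. If instead supervisor 2 is allowed to observe event 23, the critical alphabets become $\Sigma$ and $\Sigma\setminus\{13\}$, and the depth is 1. Neither architecture has rigid events. Theorem~\ref{thm:alg} therefore computes $K^\uparrow$ for every regular instance, in doubly and singly exponential time, respectively.

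\section{Conclusions}\label{sec:concl}

The supremal relatively coobservable sublanguage of a regular specification is always regular, and can be computed, precisely when the architecture is nested. The boundary is the same with controllability and $L_m({\bf G})$-closedness. Without rigid events, depth $d$ costs at most $d$ exponentials, and some architectures of each depth require that many. We have not shown that the bound of $d(r+1)$ exponentials is tight when $r>0$, and we leave this question open.

\end{document}
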